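# A Square-Root Law for Loss of Plasticity in Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The exact theory of continual learning (CL) in overparameterized linear models predicts that forgetting vanishes as parameters are added. In the same limit the model learns nothing, because minimum $\ell_2$-norm updates cannot exploit the sparsity of a task. We determine how much a better implicit bias can help. For $T$ independent Gaussian regression tasks, each with $s$ true features among $p$, the necessary and sufficient number of samples per task is
$$\min\{sT,\sqrt{sp}\}$$
up to logarithmic factors. The lower bound holds for every convex implicit bias with polynomial condition number and every initialization. Below the threshold, the average error on the task just trained is essentially no better than that of the zero predictor. The upper bound is attained by gradient flow on a two-layer diagonal network. Loss of plasticity is therefore unavoidable in this class of learners. It occurs when $p$ exceeds roughly $n^2/s$, where $n$ is the sample size, and it sets in after roughly $n/s$ tasks.

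## 1 Introduction

A continual learner is trained on one task after another, each time starting from the weights it already has. A central question is whether a large model makes this easier. Lin, Ju, Liang and Shroff [1] gave an exact answer for a linear model with $p$ parameters, $n$ Gaussian samples per task, and a sparse ground truth for each task. Their formulas are governed by the ratio $r=1-n/p$, and show that forgetting tends to zero as $p\to\infty$.

The same formulas show that the error on a new, unrelated task of unit norm is at least $r$. A heavily overparameterized model forgets little because it learns little. This is a property of the minimum $\ell_2$-norm update. Networks that learn features have other implicit biases, and a freshly initialized one can learn a task with $s$ true features from about $s\log p$ samples [14, 15]. To understand overparameterization in CL, one needs to know whether that ability lasts. Experiments suggest that it fades, a phenomenon known as *loss of plasticity* [5, 6, 7].

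We therefore keep the data model of [1] and ask whether *any* implicit bias lets an overparameterized model go on learning from few samples. The paper makes three contributions.

First, we prove a lower bound for all convex implicit biases at once. If $n$ is below $\min\{sT,\sqrt{sp}\}$ by a logarithmic factor, the learner gains almost nothing over predicting zero, although it fits every training set exactly. The bias need not be separable or symmetric, and it may be designed with full knowledge of the task distribution.

Second, we prove a matching upper bound for a standard network. If $n$ is above the threshold by a logarithmic factor, gradient flow on a two-layer diagonal network learns every task of an arbitrary sparse sequence. On a long stream, the optimal sample size is thus the geometric mean of the single-task cost $s$ and the cost $p$ of the linear model.

Third, we use these results to reassess overparameterization and task similarity. Beyond $p\approx n^2/s$, extra parameters destroy the ability to learn. For networks that treat all features alike, this happens even when every task uses the same $s$ features.

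## 2 Related Work

**Empirical studies of plasticity.** Warm-started networks can generalize worse than fresh ones at equal training loss [5], and networks trained on long task sequences gradually stop adapting [6, 7]. Common remedies shrink or reinitialize the weights.

**Theoretical studies in CL.** Linear CL has been analyzed with minimum-norm updates [1, 2] and with $\ell_2$ regularization [3]. The closest work on our question is by Kim and Ghasemi [4]. Building on [1], they compute the gap between a continually trained model and a fresh one in the linear and kernel regimes. They show that it vanishes as $p\to\infty$ and leave feature learning open. We find the opposite behavior once the fresh model is able to learn.

Outside the kernel regime, diagonal networks have been used to study fine-tuning [10] and $\ell_2$-regularized continual classification [11], and [12] studies forgetting in infinite-width limits. Mechanisms for plasticity loss have been analyzed in an abstract model of feature learning [8] and in a two-unit ReLU network [9]. These works concern particular models. We know of no earlier lower bound on plasticity that holds across implicit biases.

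**Studies about implicit bias.** Mirror descent converges to a Bregman projection of its starting point [13]. Gradient flow on diagonal networks is a mirror flow [14], as is gradient flow on any commuting reparameterization [16]. Sparse recovery guarantees such as [15] treat one task and a small initialization. In CL, the initialization is whatever the earlier tasks have left behind.

Our proofs borrow three ideas: Hamilton's gradient estimate for the heat equation [17], moment recursions in the style of Stein's method [18], and the leave-one-feature-out method [19].

## 3 Continual Learning with a General Implicit Bias

Tasks $t=1,\dots,T$ arrive in order. Throughout, $p\ge3$, $1\le n\le p$, and $\|\cdot\|$ is the Euclidean norm.

**Ground truth.** Task $t$ has a parameter $w_t^*\in\mathbb R^p$. The lower bound uses the following model.

**Assumption 3.1.** The tasks are i.i.d. Each $w_t^*$ is uniform on the unit sphere of a random $s$-dimensional subspace $V_t$, whose orthogonal projection satisfies $\mathbb E P_{V_t}=\frac sp I$.

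The main example is a uniformly random set $S_t$ of $s$ true features. Sparsity in another orthonormal basis, group sparsity and random low-rank matrices are also covered.

**Data.** As in [1], the learner receives $X_t\in\mathbb R^{p\times n}$ and
$$y_t=X_t^\top w_t^*+z_t .$$
The entries of $X_t$ are i.i.d. $\mathcal N(0,1)$, and $z_t\sim\mathcal N(0,\sigma^2I_n)$ with $\sigma\le1$. They are independent of each other, of $w_t^*$ and of the past.

**Learning procedure.** An implicit bias is a differentiable, strictly convex potential $\phi:\mathbb R^p\to\mathbb R$ with $\phi(w)/\|w\|\to\infty$ as $\|w\|\to\infty$. Starting from $w_0$, each task is trained to convergence:
$$w_t=\arg\min_w\ \big\{\phi(w)-\langle\nabla\phi(w_{t-1}),w\rangle\big\}\quad\text{s.t.}\quad X_t^\top w=y_t. \tag{1}$$
Equivalently, $w_t$ is the interpolant whose dual variable $\theta_t=\nabla\phi(w_t)$ satisfies
$$\theta_t=\theta_{t-1}+X_t\lambda_t\quad\text{for some }\lambda_t\in\mathbb R^n. \tag{2}$$

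**Definition 3.2.** The potential is *$\kappa$-regular* if it is $1$-strongly convex on $\{\|w\|\le2\}$ and $\|\nabla\phi(w)\|\le\kappa\|w\|$ for all $w$.

Rescaling $\phi$ does not change (1), so $\kappa\ge1$ plays the role of a condition number. Only $\log\kappa$ enters our bounds. The learner of [1] is $\phi=\frac12\|w\|^2$, with $\kappa=1$.

The *two-layer diagonal network* has $w=a_+\odot a_+-a_-\odot a_-$. It is initialized once, at $a_\pm=\alpha\mathbf 1$, and is trained on each task by gradient flow on the squared loss. Put $b=2\alpha^2\le1$. This network follows (1) with $w_0=0$ and
$$\phi(w)=\sqrt5\sum_j\int_0^{w_j}\operatorname{arsinh}(x/b)\,dx,$$
which is $(\sqrt5/b)$-regular (see [14] and Appendix B.6).

**Performance evaluation.** The model error on task $t$ is $\mathcal L_t(w)=\|w-w_t^*\|^2$. Forgetting and overall generalization error are defined as in [1]:
$$F_T=\frac1{T-1}\sum_{t<T}\big(\mathcal L_t(w_T)-\mathcal L_t(w_t)\big),\qquad G_T=\frac1T\sum_{t\le T}\mathcal L_t(w_T).$$
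Small forgetting is meaningful only if the tasks were learned in the first place. We measure this by the *learning error*
$$E_T=\frac1T\sum_{t=1}^T\min\{1,\mathcal L_t(w_t)\}.$$
For unit-norm tasks the zero predictor has $E_T=1$. The clipping ensures that a lower bound cannot come from a few very bad tasks.

## 4 Main Results and Interpretations

The main theorem limits every implicit bias.

**Theorem 4.1.** There is an absolute constant $c_0>0$ with the following property. Let Assumption 3.1 hold, let $\phi$ be any $\kappa$-regular potential, let $w_0$ be arbitrary, and let $\varepsilon\in(0,1)$. If
$$n\le\frac{c_0\,\varepsilon^5}{\log^2(\kappa p)}\,\min\{sT,\sqrt{sp}\}, \tag{3}$$
then $\mathbb E[E_T]\ge1-\varepsilon$.

The diagonal network attains this limit.

**Theorem 4.2.** There is an absolute constant $C_0$ with the following property. Let each $w_t^*$ be $s$-sparse with $\|w_t^*\|\le1$, possibly chosen as a function of the past. Take $\beta\in(0,1]$ with $\beta\ge\sigma$, and initialize the diagonal network with $2\alpha^2=\beta n/(p\sqrt s)$. If
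$$C_0\log^3(pT/\beta)\,\min\{sT,\sqrt{sp}\}\le n\le p/100, \tag{4}$$
then with probability at least $1-1/p$,
$$\|w_t-w_t^*\|\le C_0\,\beta\log(pT/\beta)\qquad\text{for every }t\le T.$$

The proofs are in Appendices B.5 and B.6. Together the two theorems give the square-root law.

**Corollary 4.3.** Let Assumption 3.1 hold with uniformly random supports, let $\sigma=0$, and let $T\le p^K$ for a fixed $K\ge3$. Let $n^*$ be the least sample size at which some $p^K$-regular learner has $\mathbb E[E_T]\le1/2$. Then
$$\frac{c_K}{\log^2p}\le\frac{n^*}{\min\{sT,\sqrt{sp}\}}\le C_K\log^3p .$$

For the upper bound, take $\beta=1/p$ in Theorem 4.2. If the range (4) contains no integer, take $n=p$, where the only interpolant is $w_t^*$.

The threshold has a simple heuristic explanation. To learn a new task, the update (2) must move $s$ coordinates of $\theta$ past the typical size of the others. It has only $n$ random directions to use, so it also perturbs every other coordinate by a fraction $\sqrt{s/n}$ of that size. The background variance thus grows at rate $s/n$ per task. A task can remove only a fraction $n/p$ of this variance, which is the quantity $1-r$ of [1]. Growth wins when $s/n>n/p$, and it becomes visible after $n/s$ tasks.

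A general potential has no distinguished coordinates, so the proof of Theorem 4.1 takes a geometric route. Learning requires $\theta$ to lie near a sharp corner of the conjugate of $\phi$. We show that, for any convex function, the neighborhood of such corners obeys a strong isoperimetric inequality. A walk that controls only $n$ directions per step cannot keep returning to it.

### 4.1 The impact of overparameterization

**1) A long stream tolerates only about $n^2/s$ parameters.** For a single task, $p$ may be superpolynomial in $n/s$. For $T\gg n/s$, learning is possible when $p\ll n^2/s$ and impossible when $p\gg n^2/s$. Here and below, $\ll$ and $\gg$ hide logarithmic factors.

For example, take $\sigma=0$, $s=p^{1/5}$, $n=p^{2/5}$, $T=p$ and $\beta=1/p$. A fresh diagonal network learns any one task with error $o(1)$. The same network, trained continually, has $\mathbb E[E_T]\to1$.

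**2) While the network is learning, extra parameters do not reduce forgetting.** On the event of Theorem 4.2, up to errors that vanish with $\beta\log(pT/\beta)$,
$$F_T=\frac1{T-1}\sum_{t<T}\|w_T^*-w_t^*\|^2,\qquad G_T=\frac1T\sum_{t<T}\|w_T^*-w_t^*\|^2 .$$
These are the noiseless formulas that [1] derives for the *under*parameterized regime, although $p$ may be far larger than $n$.

### 4.2 The impact of task similarity

**1) Sharing features does not remove the barrier.** Call $\phi$ *symmetric* if it is invariant under permutations and sign changes of the coordinates. The diagonal network has a symmetric potential.

**Theorem 4.4.** Let $S_1,\dots,S_T$ be arbitrary fixed sets of $s$ features, possibly all equal. Let the $w_t^*$ be independent and uniform on the unit spheres of $\mathbb R^{S_t}$. If $\phi$ is symmetric and $\kappa$-regular and (3) holds, then $\mathbb E[E_T]\ge\frac12-\varepsilon$ for every $w_0$.

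A network that learns a fixed stream almost perfectly can therefore be made to fail by appending features that no task uses. The proof is in Appendix B.7.

**2) Nearby tasks cannot be told apart.**

**Corollary 4.5.** Let $w_t^*=\bar w+\gamma u_t$, where $\|\bar w\|\le1$, $0<\gamma\le\frac12$, $\sigma\le\gamma$, and the $u_t$ satisfy Assumption 3.1. Let $\phi$ be $\kappa$-regular with a $\kappa$-Lipschitz gradient. If (3) holds, then
$$\frac1T\sum_t\mathbb E\mathcal L_t(w_t)\ge(1-\varepsilon)\gamma^2.$$

The constant predictor $\bar w$ already has error $\gamma^2$, so the learner extracts almost nothing specific to a task.

### 4.3 The impact of the number of tasks

Suppose $s\ll n\ll\sqrt{sp}$. By Theorem 4.2, the diagonal network learns each of the first $\tilde\Omega(n/s)$ tasks. By Theorem 4.1, no regular learner does well on average over a stretch longer than $\tilde O(n/s)$, whatever its starting point. The best possible lifetime is therefore $\tilde\Theta(n/s)$ tasks.

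## 5 Implications on CL with Neural Networks

**A different bias or initialization cannot cure the problem.** Theorem 4.1 applies to every architecture whose training is a mirror flow with a regular potential, and to every pretrained starting point. A cure must leave the form (2), as shrinking and resetting do.

**There is an optimal reset period.** For $s\ll n\ll\sqrt{sp}$, resetting the diagonal network every $\tilde\Theta(n/s)$ tasks keeps its learning error small indefinitely. Applying Theorem 4.1 to each period shows that substantially longer periods fail.

**Scope.** Our networks are nonlinear in their weights and linear in their inputs. Gradient flow on a general ReLU network or matrix factorization need not be a mirror flow, and the theorems make no claim about those models. We have not optimized the logarithms or the power of $\varepsilon$.

## 6 Conclusions

In the sparse Gaussian model of CL, the best convex implicit bias needs $\tilde\Theta(\min\{sT,\sqrt{sp}\})$ samples per task, and a two-layer diagonal network achieves this rate. Feature learning keeps an advantage over the linear model on long streams, but the advantage shrinks from a factor $p/s$ to a factor $\sqrt{p/s}$. Correlated features and networks with nonlinear activations are the natural next cases.

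## A Useful Lemmas

The letters $c,C$ denote positive absolute constants that may change from line to line.

**Lemma A.1** ([20, Theorem II.13]). Let $G$ be a standard Gaussian $k\times l$ matrix with $k\ge l$. With probability at least $1-2e^{-x^2/2}$, all its singular values lie within $\sqrt l+x$ of $\sqrt k$.

For the remaining lemmas, let Assumption 3.1 hold, let $\phi$ be $\kappa$-regular with $\phi(0)=0$, and fix $\delta\in(0,1)$. Let $u$ have the law of a task. Define
$$h(\theta)=\max_{\|w\|\le2}\{\langle\theta,w\rangle-\phi(w)\},\qquad Q_R(\theta)=\mathbb E\,h(\theta+Ru)-h(\theta).$$
The function $h$ is convex and $2$-Lipschitz. It is the conjugate of a $1$-strongly convex function, so $\nabla h$ is $1$-Lipschitz. Also $\nabla h(\theta_t)=w_t$ whenever $\|w_t\|\le2$.

Consequently $Q_R$ is $4$-Lipschitz in $\theta$, and $0\le Q_R\le R^2/2$ because $\mathbb Eu=0$. By convexity, $Q_R(\theta)/R$ is continuous and nondecreasing in $R$, and it tends to $2$ as $R\to\infty$. Hence
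$$\rho(\theta)=\min\{R>0:Q_R(\theta)\ge\delta R\}$$
lies in $[2\delta,\infty)$, and equality holds at $R=\rho(\theta)$. Informally, $\rho(\theta)$ is the scale at which $h$ has a corner near $\theta$.

Call task $t$ **active** if $\|w_t\|\le2$ and $\sqrt n\,\|\lambda_t\|>\delta\rho(\theta_{t-1})$. The next lemma says that essentially only active tasks can be learned.

**Lemma A.2.** For every $t$,
$$\mathbb E\min\{1,\mathcal L_t(w_t)\}\ge1-\mathbb P(t\text{ is active})-10\delta-4/\sqrt p .$$
Moreover, $\mathbb E\min\{1,\mathcal L_t(w_t)\}\ge1-8\sqrt{n/s}$. This second bound also holds in the setting of Theorem 4.4.

The following isoperimetric inequality is the source of the quantity $\sqrt{sp}$.

**Lemma A.3.** For every $R>0$ and $f\in W^{1,1}(\mathbb R^p)$,
$$\int f\,Q_R\le\frac{R^2}{\sqrt{sp}}\int\|\nabla f\| .$$

It implies that a Gaussian walk is very unlikely to stay near corners.

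**Lemma A.4.** Put $H=\delta^4sp/(600^2n)$, and let $J$ be a positive integer with $2J\le\min\{H,\delta^2\sqrt{sp}/400\}$. Fix $R>0$ and put
$$A=\{Q_R\ge\delta R/2\},\qquad \ell_0=\frac{\delta R}{4\sqrt n}.$$
Let $\xi_0$ be fixed and let $\xi_i=\xi_{i-1}+\ell_ig_i$, with independent $g_i\sim\mathcal N(0,I_p)$ and deterministic $\ell_i\ge\ell_0$. Then for all $m\ge1$ and $D>0$,
$$\mathbb P\big(\xi_2,\dots,\xi_{m+1}\in A,\ \|\xi_{m+1}\|\le D\big)\le2^m\big(e^{-Jm/2}+(D/\ell_0)^pe^{-Hm/2}\big).$$

Call task $t$ *typical* if $\|y_t\|\le\sqrt p/2$ and the singular values of $X_t$ lie in $[\sqrt p/2,2\sqrt p]$. For $n\le p/100$, Lemma A.1 shows that this fails with probability at most $Ce^{-cp}$.

**Lemma A.5.** Suppose that $\|w_{t_0}\|\le2$ and that tasks $t_0+1,\dots,t$ are typical, where $t_0<t\le t_0+p$. Then $\|\theta_t\|\le5\kappa p$ and $\|\lambda_t\|\le20\kappa\sqrt p$.

## B Proofs

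### B.1 Proof of Lemma A.2

Write $u=w_t^*$. If $\|w_t\|>2$, then $\mathcal L_t(w_t)>1$. In all cases $\mathcal L_t(w_t)\ge1-2\langle w_t,u\rangle$. Therefore
$$\min\{1,\mathcal L_t(w_t)\}\ge1-2\langle w_t,u\rangle_+\mathbf 1\{\|w_t\|\le2\}. \tag{5}$$

Condition on the past, and put $\theta=\theta_{t-1}$, $\rho=\rho(\theta)$ and $v=\nabla h(\theta)$. The variable
$$q=h(\theta+\rho u)-h(\theta)-\rho\langle v,u\rangle$$
is nonnegative and has mean $\delta\rho$. If $\|w_t\|\le2$, convexity gives
$$h(\theta+\rho u)\ge h(\theta_t)+\langle w_t,\theta+\rho u-\theta_t\rangle,\qquad h(\theta_t)\ge h(\theta)+\langle v,\theta_t-\theta\rangle.$$
Adding these inequalities and using (2),
$$q\ge\rho\langle w_t-v,u\rangle-\langle y_t-X_t^\top v,\lambda_t\rangle.$$
If in addition $t$ is inactive, then $\|\lambda_t\|\le\delta\rho/\sqrt n$, and so
$$\langle w_t,u\rangle_+\le|\langle v,u\rangle|+\frac q\rho+\frac\delta{\sqrt n}\big(\|y_t\|+\|X_t^\top v\|\big).$$
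We have $\mathbb Euu^\top=I/p$ and $\|v\|\le2$, so the right side has mean at most $2/\sqrt p+\delta+4\delta$. Use (5) on inactive tasks and the bound $0$ on active ones. This proves the first claim.

For the second claim we may assume $n\le s/2$. Write $u=u'+u''$, where $u'$ is the projection of $u$ on the column span of $P_{V_t}X_t$. Then $\mathbb E\|u'\|^2=n/s$. Given the past, $V_t$, $X_t$, $z_t$ and $u'$, the vector $w_t$ is fixed, and $u''$ is uniform on a sphere of radius at most $1$ in dimension $s-n$. Hence
$$\mathbb E\big[|\langle w_t,u\rangle|\mathbf 1\{\|w_t\|\le2\}\big]\le2\sqrt{n/s}+\frac2{\sqrt{s-n}}\,\mathbb E\|u''\|\le2\sqrt{n/s}+\frac2{\sqrt s}.$$
Now apply (5). ∎

### B.2 Proof of Lemma A.3

Mollifying $h$ preserves its Lipschitz constant and approximates $Q_R$ uniformly. Also $Q_R$ is bounded. We may therefore assume that $h$ is smooth and $f\in C_c^\infty$.

Given the subspace $V$, let $v$ be uniform in its unit ball. The divergence theorem in $V$ gives
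$$\frac d{da}\mathbb E\,h(\theta+au)=\mathbb E\langle u,\nabla h(\theta+au)\rangle=\frac as\,\mathbb E\operatorname{tr}\big(P_V\nabla^2h(\theta+av)\big).$$
Thus $Q_R=\operatorname{div}Y$, where
$$Y(\theta)=\int_0^R\frac as\,\mathbb E\big[P_V\nabla h(\theta+av)\big]\,da .$$
For any unit vector $e$,
$$|\mathbb E\langle e,P_V\nabla h(\theta+av)\rangle|\le2\,\mathbb E\|P_Ve\|\le2\sqrt{s/p}.$$
So $\|Y\|\le R^2/\sqrt{sp}$ everywhere. Integration by parts finishes the proof. ∎

### B.3 Proof of Lemma A.4

We first show that one Gaussian step either flattens a density or moves almost all of it out of $A$. Let $0\le\nu\le M$ be integrable and nonzero, let $\ell\ge\ell_0$, and put $f(x)=\mathbb E\,\nu(x+\ell g)$. We claim that
$$\int_{A\cap\{f>Me^{-H}\}}f\le e^{-J}\int\nu. \tag{6}$$

**(1) A gradient estimate.** Put $U=\log(M/f)\ge0$. Fix $x$, and let $\pi$ be the law of $g$ reweighted by $\nu(x+\ell g)/f(x)$. Its mean is $a=\ell\nabla\log f(x)$. By Jensen's inequality,
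$$e^{\|a\|^2}\le\mathbb E_\pi e^{\langle a,g\rangle}\le e^{U(x)+\|a\|^2/2}.$$
Hence $\|\nabla U\|\le\sqrt{2U}/\ell$, which is Hamilton's estimate [17].

**(2) A moment recursion.** Put $q=\delta R/2$ and
$$Z=\Big(\min\{Q_R/q,1\}-\frac U{2H}\Big)_+,\qquad \mu_j=\int fZ^j,\qquad\mu_0=\int\nu.$$
Then $0\le Z\le1$ and $qZ\le Q_R$. On $\{Z>0\}$ we have $U<2H$, so almost everywhere on that set
$$\|\nabla f\|\le\frac{2\sqrt H}\ell f,\qquad\|\nabla Z\|\le\frac4q+\frac1{\ell\sqrt H}.$$
In particular $fZ^j\in W^{1,1}$ for $j\ge1$. For $1\le j\le2J$, apply Lemma A.3 to $fZ^j$, and use $\mu_j\le\mu_{j-1}$ and $j\le H$:
$$\mu_{j+1}\le\frac{R^2}{q\sqrt{sp}}\Big(\frac{3\sqrt H}\ell+\frac{4j}q\Big)\mu_{j-1}\le\frac{24\sqrt{nH}+16j}{\delta^2\sqrt{sp}}\,\mu_{j-1}\le\frac2{25}\,\mu_{j-1}.$$
Since $2/25<1/(4e)$, we get $\mu_{2J}\le(4e)^{-J}\mu_0$. On $A\cap\{U<H\}$ we have $Z\ge1/2$. The left side of (6) is thus at most $4^J\mu_{2J}$, which proves (6).

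**(3) Iteration.** The density $\nu_1$ of $\xi_1$ is at most $M_0=(2\pi\ell_0^2)^{-p/2}$. Obtain $\nu_{i+1}$ by convolving $\nu_i$ with the law of $\ell_{i+1}g_{i+1}$ and restricting to $A$. The probability in the lemma is the integral of $\nu_{m+1}$ over the ball of radius $D$.

By (6), one step turns a function of mass at most $a$ and supremum at most $M$ into a sum of two functions. Their bounds on mass and supremum are $(ae^{-J},M)$ and $(a,Me^{-H})$. So $\nu_{m+1}$ is a sum of $2^m$ functions, each of which has mass at most $e^{-Jm/2}$ or supremum at most $M_0e^{-Hm/2}$. The ball has volume at most $(2D)^p$, and $M_0(2D)^p\le(D/\ell_0)^p$. ∎

### B.4 Proof of Lemma A.5

Let $\psi$ be the convex conjugate of $\phi$, and write $\psi_i=\psi(\theta_i)$. Regularity gives $0\le\phi(w)\le\kappa\|w\|^2/2$. Hence $\|\theta_i\|\le\sqrt{2\kappa\psi_i}$ and $\psi_{t_0}\le\langle\theta_{t_0},w_{t_0}\rangle\le4\kappa$.

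For a typical task $i$, convexity of $\psi$ gives
$$\psi_i-\psi_{i-1}\le\langle w_i,X_i\lambda_i\rangle=\langle y_i,\lambda_i\rangle\le\|X_i\lambda_i\|\le\sqrt{2\kappa}\big(\sqrt{\psi_i}+\sqrt{\psi_{i-1}}\big).$$
Thus $\sqrt{\psi_i}\le\sqrt{\psi_{i-1}}+\sqrt{2\kappa}$. It follows that $\|\theta_i\|\le3\kappa+2\kappa p\le5\kappa p$ for $t_0\le i\le t$. Finally,
$$\|\lambda_t\|\le2\|\theta_t-\theta_{t-1}\|/\sqrt p\le20\kappa\sqrt p. \qquad ∎$$

### B.5 Proof of Theorem 4.1

Put $\delta=\varepsilon/13$ and $\Lambda=\log(\kappa p)$. Since $n\ge1$ and $s\le p$, condition (3) with $c_0$ small implies that $n\le p/100$, that $4/\sqrt p\le\delta$, and that $p$ exceeds any prescribed constant.

Split the tasks into consecutive windows. Use one window if $T\le p$, and windows with lengths in $[p/2,p]$ otherwise. Every window length $\tau$ satisfies
$$n\le2c_0\varepsilon^5\Lambda^{-2}\min\{s\tau,\sqrt{sp}\}. \tag{7}$$

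Let $\mathcal R$ be the set of powers of two in $[2\delta,40\kappa p/\delta]$. Then $|\mathcal R|\le C_*\Lambda$ for an absolute $C_*\ge1$. If $\delta\tau<8C_*\Lambda$ for some window, then (7) gives $8\sqrt{n/s}\le\varepsilon$, and the second part of Lemma A.2 proves the theorem. So assume $\delta\tau\ge8C_*\Lambda$.

We will show that in each window
$$\mathbb P(\text{more than }\delta\tau\text{ tasks are active})\le\delta. \tag{8}$$
The expected fraction of active tasks is then at most $2\delta$, and Lemma A.2 gives $\mathbb E[E_T]\ge1-13\delta$.

**(1) Selecting a scale.** Let $t_0$ be the first task of the window with $\|w_{t_0}\|\le2$. If there is none, no task is active. Since $t_0$ is a stopping time, we may condition on it and on the history through $t_0$. The later matrices remain independent and standard Gaussian.

Suppose that all later tasks in the window are typical and that more than $\delta\tau$ tasks are active. By Lemma A.5, each active $t>t_0$ has
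$$2\delta\le\rho(\theta_{t-1})\le20\kappa p/\delta.$$
Put $m=\lfloor\delta\tau/(2C_*\Lambda)\rfloor$, so that $m\ge\delta\tau/(4C_*\Lambda)$. By the pigeonhole principle, there are $R\in\mathcal R$ and active tasks $t_1<\dots<t_{m+2}$ after $t_0$ with $\rho(\theta_{t_i-1})\in(R/2,R]$. For these tasks,
$$Q_R(\theta_{t_i-1})\ge\delta R,\qquad\|\lambda_{t_i}\|\ge\frac{\delta R}{2\sqrt n}.$$

**(2) Removing adaptivity.** Fix a $\delta^2/(8p^2)$-net of the ball of radius $20\kappa\sqrt p$ in $\mathbb R^n$, of size at most $e^{Cn\Lambda}$. Round each $\lambda_t$ to a net point $\hat\lambda_t$, and put
$$\hat\theta_t=\theta_{t_0}+\sum_{t_0<i\le t}X_i\hat\lambda_i .$$
Throughout the window, $\|\hat\theta_t-\theta_t\|\le\delta^2/4$. Since $Q_R$ is $4$-Lipschitz and $R\ge2\delta$,
$$Q_R(\hat\theta_{t_i-1})\ge\frac{\delta R}2,\qquad\|\hat\theta_{t_i-1}\|\le6\kappa p,\qquad\|\hat\lambda_{t_i}\|\ge\frac{\delta R}{4\sqrt n}. \tag{9}$$

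There are at most $e^{Cn\tau\Lambda}$ choices of $R$, the times $t_i$ and the sequence $(\hat\lambda_t)$. Fix one choice that satisfies the last condition in (9). For this fixed choice, the points
$$\xi_i=\hat\theta_{t_{i+1}-1},\qquad0\le i\le m+1,$$
form a walk with independent isotropic Gaussian increments. The $i$-th increment has standard deviation at least $\|\hat\lambda_{t_i}\|\ge\ell_0$ per coordinate. Conditionally on $\xi_0$, this is a walk of the kind in Lemma A.4. With $D=6\kappa p$ we have $D/\ell_0\le e^{C\Lambda}$.

**(3) The union bound.** Let $J=\lceil Kn\Lambda^2/\delta\rceil$, where $K$ is a large absolute constant. If $c_0$ is small in terms of $K$, then (7) gives
$$2J\le\min\{H,\delta^2\sqrt{sp}/400\},\qquad H\ge\frac{Kp\Lambda^2}{\delta\tau}.$$
The first inequality uses the term $\sqrt{sp}$ in (7), and the second uses the term $s\tau$. By Lemma A.4, the probability in (8) is at most
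$$Cpe^{-cp}+e^{Cn\tau\Lambda}\big(e^{-Jm/2}+e^{Cp\Lambda-Hm/2}\big).$$
Here $Jm\ge Kn\tau\Lambda/(4C_*)$, $Hm\ge Kp\Lambda/(4C_*)$ and $H\ge2J$. For $K$ large, the bound is therefore at most $Cpe^{-cp}+e^{-\Lambda}\le\delta$. This proves (8). ∎

### B.6 Proof of Theorem 4.2

**(0) The dual problem and the induction.** Gradient flow preserves the form $a_\pm=\alpha e^{\pm\theta/2}$, with $\dot\theta=-\frac8nX_t(X_t^\top w-y_t)$. Hence $w=b\sinh\theta$, where functions act coordinatewise. In this proof $\theta$ denotes this variable, which equals $\nabla\phi(w)/\sqrt5$.

Let $x_j\in\mathbb R^n$ be the rows of $X=X_t$. Put $u_t=w_t^*/b$ and $\zeta=z_t/b$. Writing $\theta=\theta_{t-1}+X\lambda$, the vector $\lambda$ follows a gradient flow on the strongly convex function
$$\Psi(\lambda)=\sum_j\big[\cosh(\theta_{t-1,j}+x_j^\top\lambda)-u_{t,j}\,x_j^\top\lambda\big]-\zeta^\top\lambda .$$
It converges to the minimizer $\lambda_t$, and $X^\top(\sinh\theta_t-u_t)=\zeta$. Let $\Psi^{(j)}$ be $\Psi$ without its $j$-th summand, and let $\lambda_t^{(j)}$ be its minimizer. The vector $\lambda_t^{(j)}$ is independent of $x_j$.

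Put
$$\Lambda=\log\frac{pT}b,\qquad\eta=\frac np,\qquad B=\frac{\Lambda\sqrt s}\eta,\qquad\ell=\Lambda\sqrt{\frac sn},\qquad k=\Big\lfloor\frac n{100\Lambda}\Big\rfloor .$$
Note that $p\ell=\sqrt nB$ and $\Lambda\le3\log(pT/\beta)$.

We fix absolute constants in the following order. First $C_1=400$ and $C_2=4(2C_1+5)$. Next comes $C_3$, determined in step (2). Then we choose $\delta\in(0,1]$ with $2\delta^2(C_2+C_3)\le1$. Define
$$m=\min\{T,\lceil144\Lambda/(\eta\delta)\rceil\}.$$
Whichever term attains the minimum in (4), taking $C_0$ large ensures
$$n\ge K\Lambda^3sm \tag{10}$$
for as large an absolute constant $K$ as we need.

Let $S_t$ be the support of $w_t^*$, with $S_t=\emptyset$ for $t\le0$, and let $U_t=S_t\cup\dots\cup S_{t-m+1}$. We prove by induction on $t$ that:

- (a) $\|\theta_t\|_\infty\le2\Lambda$;
- (b) $|\theta_{t,j}|\le\delta$ for $j\notin U_t$;
- (c) $\|(\sinh\theta_t-u_t)_{U_t}\|\le C_1B$;
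- (d) $\|\theta_t\|\le C_2B$.

These hold at $t=0$, where $\theta_0=0$. They imply the theorem, because they give
$$\|w_t-w_t^*\|\le b(C_1+2C_2)B=(C_1+2C_2)\Lambda\beta .$$

**(1) The good event.** At task $t$, put $D=S_t\cup S_{t-1}$, $W=U_t\cup U_{t-1}$ and $g(x)=\sinh x-x$. The three vectors
$$\theta_{t-1},\qquad\omega=(\sinh\theta_{t-1})_{D^c},\qquad g(\theta_{t-1})_{W^c}$$
are independent of $X$. Lemma A.1 and a union bound over supports show that the following hold with probability at least $1-Ce^{-cn}$:

- the singular values of $X$ lie in $[0.8\sqrt p,1.2\sqrt p]$;
- $\|\zeta\|\le2\sqrt nB$, using $\sigma/b\le\beta/b\le B$;
- for the three vectors above and for every $k$-sparse $v$,
$$\tfrac12\sqrt n\,\|v\|\le\|X^\top v\|\le2\sqrt n\,\|v\|. \tag{11}$$

Let $\lambda^0$ be the minimum-norm solution of
$$\theta_{t-1,j}+x_j^\top\lambda^0=\operatorname{arsinh}u_{t,j}\qquad(j\in D).$$
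It is independent of the rows outside $D$. With probability at least $1-2pe^{-18\Lambda}$, we have $|x_j^\top\lambda^0|\le6\sqrt\Lambda\|\lambda^0\|$ for all $j\notin D$.

Finally, put
$$\xi_{t,j}=x_j^\top\lambda_t^{(j)}\,\mathbf 1\{\|\lambda_t^{(j)}\|\le C_3\ell\}.$$
Given the past, this variable is centered and sub-Gaussian with variance proxy $C_3^2\ell^2$. By the martingale Chernoff bound and (10), with probability at least $1-2pT^2e^{-18\Lambda}$,
$$\Big|\sum_{i\in I}\xi_{i,j}\Big|\le6C_3\ell\sqrt{m\Lambda}\le\frac\delta2 \tag{12}$$
for every $j$ and every interval $I$ of at most $m$ tasks.

All these events hold for all $t\le T$ with probability at least $1-1/p$. The rest of the proof is deterministic. Assume (a)–(d) through task $t-1$.

**(2) The steps are short.** We have $|\operatorname{arsinh}u_{t,j}|\le\Lambda$. With (a) and (11), this gives $\|\lambda^0\|\le9\ell$. So $d=X\lambda^0$ satisfies $\|d\|\le11\sqrt p\,\ell$, and $|d_j|\le1$ outside $D$ by (10).

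At $\lambda^0$ the summands indexed by $D$ have zero gradient. Therefore
$$\nabla\Psi(\lambda^0)=X^\top(\omega+e)-\zeta,$$
where $e$ vanishes on $D$ and $e_j=\sinh(\theta_{t-1,j}+d_j)-\omega_j$ elsewhere. By the mean value theorem, $|e_j|\le3(1+|\omega_j|)|d_j|$.

By (b)–(d), $\|\omega\|\le(C_1+2C_2)B$. The part of $e$ on $U_{t-1}$ is $k$-sparse and has norm at most $3(\|d\|+\|\omega\|)$. By (b), the rest of $e$ has norm at most $9\|d\|$. Thus
$$\|\nabla\Psi(\lambda^0)\|\le C(\sqrt nB+p\ell)=2Cp\ell .$$
Removing one summand changes this gradient by at most $2\sqrt n(4\|\omega\|+3\|d\|)\le Cp\ell$.

The Hessians of $\Psi$ and of each $\Psi^{(j)}$ are at least $(0.64p-4n)I\succeq\frac p2I$. Their minimizers therefore lie within $C\ell$ of $\lambda^0$, so
$$\|\lambda_t\|\le C_3\ell,\qquad\|\lambda_t^{(j)}\|\le C_3\ell\quad\text{for all }j. \tag{13}$$
The constant $C_3$ does not depend on $\delta$ or $K$.

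**(3) A scalar recursion for each coordinate.** Let $M_j$ be the average Hessian of $\Psi^{(j)}$ on the segment from $\lambda_t^{(j)}$ to $\lambda_t$. Subtracting the two optimality conditions gives
$$M_j(\lambda_t-\lambda_t^{(j)})=-x_j(\sinh\theta_{t,j}-u_{t,j}).$$
Put $\eta_{t,j}=x_j^\top M_j^{-1}x_j$. By (13), the indicator in $\xi_{t,j}$ equals one, so
$$\theta_{t,j}=\theta_{t-1,j}+\xi_{t,j}-\eta_{t,j}(\sinh\theta_{t,j}-u_{t,j}). \tag{14}$$

We claim that $\eta_{t,j}\ge\eta/24$. Let $I$ consist of the indices $i\ne j$ for which $i\in U_{t-1}$, or $|x_i^\top\lambda_t|>1$, or $|x_i^\top\lambda_t^{(j)}|>1$. By (11), any $k$ coordinates of $X\lambda$ have squared norm at most $4n\|\lambda\|^2$. For the vectors in (13), this is at most $4C_3^2\Lambda^2s\le k/4$. Also $|U_{t-1}|\le sm\le k/8$. Hence $|I|+1\le k$.

Let $v$ be the component of $x_j$ orthogonal to $\{x_i:i\in I\}$. By (11), $\|v\|^2\ge n/4$. For $i\notin I\cup\{j\}$, the argument of the $i$-th $\cosh$ stays in $[-2,2]$ along the segment. Therefore
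$$v^\top M_jv\le\cosh(2)\|Xv\|^2\le6p\|v\|^2.$$
By Cauchy–Schwarz,
$$\eta_{t,j}\ge\frac{(x_j^\top v)^2}{v^\top M_jv}\ge\frac{\|v\|^2}{6p}\ge\frac\eta{24}.$$
By the induction, (14) and this bound also hold for all earlier tasks.

**(4) Proof of (a)–(c).** Since $p\ge100$, we have $\sinh(2\Lambda)-1/b\ge24/\eta$. If $\theta_{t,j}>2\Lambda$, then (14) gives $\theta_{t,j}\le2\Lambda+\delta/2-1$, a contradiction. The negative case is symmetric. This proves (a).

Now suppose that $j\notin S_i$ for $t-a<i\le t$, where $1\le a\le\min\{m,t\}$, and that $\theta_{t,j}>\delta$. During these tasks the drift in (14) is negative whenever $\theta_{i,j}>0$. Backward induction using (12) gives
$$\theta_{i,j}\ge\theta_{t,j}-\delta/2>0\qquad(t-a\le i\le t). \tag{15}$$
Summing (14) over the $a$ tasks and using (a),
$$\frac{a\eta}{24}\sinh(\theta_{t,j}-\delta/2)\le2\Lambda .$$
For $x\ge\delta$ we have $\sinh x\le3\sinh(x-\delta/2)$. Treating negative values in the same way, we conclude that
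$$|\theta_{t,j}|\le\delta\qquad\text{or}\qquad\sinh|\theta_{t,j}|\le\frac{144\Lambda}{\eta a}. \tag{16}$$

Let $j\notin U_t$. If $t>m$, then (16) with $a=m$ gives (b). If $t\le m$, take $a=t$. A violation of (b) would then contradict (15), because $\theta_0=0$.

For $j\in U_t\setminus S_t$, let $t-a$ be the last task that used $j$. Then $a<m$, so $\delta\le144\Lambda/(\eta a)$, and (16) gives $\sinh|\theta_{t,j}|\le288\Lambda/(\eta a)$. Each value of $a$ accounts for at most $s$ indices. For $j\in S_t$, (14) and (a) give $|\sinh\theta_{t,j}-u_{t,j}|\le120\Lambda/\eta$. Summing squares proves (c), since $120^2+288^2\pi^2/6\le C_1^2$.

**(5) Proof of (d).** The interpolation condition gives
$$X^\top\theta_t=\zeta+X^\top\big(u_t-g(\theta_t)\big)_W-X^\top g(\theta_{t-1})_{W^c}-X^\top\big(g(\theta_t)-g(\theta_{t-1})\big)_{W^c}.$$
The vector $(u_t-g(\theta_t))_W$ is $k$-sparse. We have $|g(x)|\le|\sinh x|$ and $|W\setminus U_t|\le s$, so (a)–(c) bound its norm by $C_1B+3\Lambda\sqrt s\le(C_1+1)B$.

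On $W^c$, both $\theta_t$ and $\theta_{t-1}$ lie in $[-\delta,\delta]$, where $g$ is $\delta^2$-Lipschitz. Using (11) and (13),
$$\|X^\top\theta_t\|\le\sqrt nB\,\big(2+2(C_1+1)+2\delta^2C_2+2\delta^2C_3\big)\le(2C_1+5)\sqrt nB .$$

Let $P$ be the projection on the column span of $X$. The last bound gives $\|P\theta_t\|^2\le2(2C_1+5)^2\eta B^2$. The lower bound in (11) gives $\|P\theta_{t-1}\|^2\ge\frac\eta6\|\theta_{t-1}\|^2$. Since $(I-P)\theta_t=(I-P)\theta_{t-1}$,
$$\|\theta_t\|^2\le\Big(1-\frac\eta6\Big)C_2^2B^2+2(2C_1+5)^2\eta B^2\le C_2^2B^2 .$$
This completes the induction. ∎

### B.7 Proof of Theorem 4.4

Use $\delta$, $\Lambda$ and the windows of Appendix B.5, decreasing $c_0$ if necessary. By the second part of Lemma A.2, we may assume $s\le256n$. Put $k=\lceil s/\delta^2\rceil$. By (7), $k\Lambda/p$ is smaller than any prescribed constant.

**(1) Learning requires sign changes.** Define
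$$O_t=\{j\in S_t:\theta_{t-1,j}w^*_{t,j}\le0\},\qquad N_t=\{j\in O_t:w_{t,j}\operatorname{sign}(w^*_{t,j})>2/\sqrt k\}.$$
Call $t$ *flipping* if $\|w_t\|\le2$ and $|N_t|>\delta^2s$.

If $|N_t|\le\delta^2s$, summing the errors over $O_t\setminus N_t$ and applying Cauchy–Schwarz gives
$$\mathcal L_t(w_t)\ge\|(w_t^*)_{O_t}\|^2-\delta\sqrt s\,\|w_t^*\|_4^2-4\delta .$$
The right side is at most $1$, so the inequality also holds when $\|w_t\|>2$. By sign symmetry $\mathbb E\|(w_t^*)_{O_t}\|^2\ge\frac12$, and $\mathbb E\|w_t^*\|_4^4=3/(s+2)$. Hence
$$\mathbb E\min\{1,\mathcal L_t(w_t)\}\ge\tfrac12-6\delta-\mathbb P(t\text{ is flipping}). \tag{17}$$

**(2) The background decays slowly.** Put
$$\Gamma_t=1+\min_{|U|=k}\|(\theta_t)_{U^c}\|^2.$$
Write $X=X_t$ and $\theta=\theta_{t-1}$, with subscripts selecting rows. By Lemma A.1 and a union bound, the following hold for all $|U|=k$ with probability at least $1-p^{-2}$:
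$$\|X_{U^c}^\top\theta_{U^c}\|^2\le C(n+k\Lambda)\|\theta_{U^c}\|^2,\qquad\sigma_{\min}(X_{U^c})\ge\frac{\sqrt p}2,\qquad\|X_{S_t}\|_{\rm op}^2\le Cn\Lambda .$$
Assume this throughout a window. Expanding the square,
$$\|(\theta+X\lambda_t)_{U^c}\|^2\ge\|\theta_{U^c}\|^2-\frac8p\|X_{U^c}^\top\theta_{U^c}\|^2+\frac p8\|\lambda_t\|^2 .$$
Therefore
$$\Gamma_t\ge(1-a)\Gamma_{t-1}+\frac p8\|\lambda_t\|^2,\qquad a=\frac{Cn\Lambda}{\delta^2p}\le\frac12. \tag{18}$$

**(3) Each flipping task enlarges the background.** Let $t$ be flipping. Apply strong monotonicity of $\nabla\phi$ to $w_t$ and its reflection in coordinate $j$. This gives $\theta_{t,j}w_{t,j}\ge w_{t,j}^2$. Applying monotonicity to a signed transposition shows that $|w_{t,j}|>|w_{t,i}|$ implies $|\theta_{t,j}|\ge|\theta_{t,i}|$.

Fewer than $k$ coordinates of $w_t$ exceed $2/\sqrt k$ in absolute value. So every $j\in N_t$ satisfies
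$$\theta_{t,j}^2\ge\max\Big\{\frac{\Gamma_t-1}p,\frac4k\Big\}\ge\frac{\Gamma_t}{2p},\qquad\theta_{t,j}\theta_{t-1,j}\le0.$$
It follows that
$$Cn\Lambda\|\lambda_t\|^2\ge\|X_{S_t}\lambda_t\|^2\ge\frac{\delta^2s\,\Gamma_t}{2p}.$$

By (18), $\log\Gamma_t-\log\Gamma_{t-1}$ is always at least $-2a$. At a flipping task it is at least $-2a+c\delta^2s/(n\Lambda)$. We always have $\Gamma_t\ge1$, and $\Gamma_t\le1+4\kappa^2$ at a flipping task. Sum the increments up to the last flipping task of the window. The fraction of flipping tasks is then at most
$$\frac{Cn\Lambda}{\delta^2s}\Big(\frac{n\Lambda}{\delta^2p}+\frac\Lambda\tau\Big)\le\delta,$$
where the last step uses (7).

The assumed event fails with probability at most $1/p\le\delta$. Averaging (17) gives $\mathbb E[E_T]\ge\frac12-8\delta\ge\frac12-\varepsilon$. ∎

### B.8 Proof of Corollary 4.5

The vectors $v_t=(w_t-\bar w)/\gamma$ follow (1) with ground truths $u_t$, noise level $\sigma/\gamma\le1$, and potential
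$$\tilde\phi(v)=\gamma^{-2}\big[\phi(\bar w+\gamma v)-\gamma\langle\nabla\phi(\bar w),v\rangle\big].$$
For $\|v\|\le2$ we have $\|\bar w+\gamma v\|\le2$, so $\tilde\phi$ is $1$-strongly convex there. The Lipschitz assumption gives $\|\nabla\tilde\phi(v)\|\le\kappa\|v\|$. Thus $\tilde\phi$ is $\kappa$-regular, and Theorem 4.1 applies from the starting point $v_0$. Since $\mathcal L_t(w_t)=\gamma^2\|v_t-u_t\|^2$, the claim follows. ∎
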